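# Sobolev Transport Beyond Trees: Closed-Form Negative Definite Metrics on Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobolev transport $\mathcal S_p$ of Le, Nguyen, Phung and Nguyen has a closed form and is negative definite for $1\le p\le2$, under a unique-path assumption that confines the result to trees. We extend both properties, up to a controlled factor, to every graph for $1<p<2$. If the 3-connected minors of the graph have at most $k$ nodes, then $\mathcal S_p$ is within a factor $O_p(\log^4k)$ of a closed-form negative definite metric, whatever the size of the graph and its edge lengths. Conversely, a factor $\Omega_p((\log k)^{1/p-1/2})$ is unavoidable for any negative definite kernel, even on planar graphs of treewidth three. Linear routings, which underlie the earlier closed forms, cannot give a bound independent of the size of the graph, already for $k=4$.

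## 1 INTRODUCTION

Optimal transport compares probability measures through the geometry of their supports. It is expensive to evaluate, and in general it does not yield positive definite kernels. Trees are an exception: there the 1-Wasserstein distance is a weighted $\ell_1$ distance (Evans and Matsen, 2012). Le et al. (2022) replaced the Lipschitz constraint on the critic by a Sobolev constraint. Their main result is the formula

$$\mathcal S_p(\mu,\nu)^p=\int_{\mathbb G}|\mu(\Lambda(x))-\nu(\Lambda(x))|^p\,\lambda(\mathrm dx),\tag{1.1}$$

together with the negative definiteness of $\mathcal S_p$ and $\mathcal S_p^p$ for $1\le p\le2$. Here $\Lambda(x)$ is the set of points whose shortest path to a root passes through $x$.

Formula (1.1) assumes that every point has a unique shortest path to the root. As we explain in Section 2, this holds only on trees, and on other graphs the formula measures distance in a spanning tree. We ask how much of the result survives when the critic is constrained on all edges of a graph with cycles.

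**Related Work.** The unbalanced and full-norm variants of Sobolev transport (Le et al., 2023, 2025) keep the unique-path assumption. For $p=2$, the distance on any graph is Hilbertian and is given by the pseudoinverse of the Laplacian (Robertson et al., 2024). For $p=1$ it is the Wasserstein distance, whose $L^1$-distortion has order $\log|V|$ already on diamond graphs (Gartland and Ostrovskii, 2026).

For $1<p<2$, the closest results concern linear routings. Englert and Räcke (2009) and Goranci et al. (2026) construct linear routings with ratio $O(\log|V|)$, and their costs are negative definite approximations of $\mathcal S_p$. Two recent preprints (arXiv:2612.23729 and arXiv:2612.16956) construct bounded linear Sobolev extension operators on weighted trees, the first by martingales. By duality, these give a routing of constant ratio on a tree whose leaves have been identified. Dilworth et al. (2026) use Haar systems to describe cycle spaces of series-parallel graphs. We also use a martingale description. Our closed form, however, is modeled on the spaces of Rosenthal (1970) and is not the cost of a routing.

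**Contributions.** Let $1<p<2$, and let $k\ge3$ bound the number of nodes in a 3-connected minor of $\mathbb G$.

- We construct a closed-form metric $\widehat{\mathcal S}_p$ within a factor $O_p(\log^4k)$ of $\mathcal S_p$, such that $\widehat{\mathcal S}_p$ and $\widehat{\mathcal S}_p^p$ are negative definite. On trees it equals (1.1).
- We show that approximation is necessary as soon as there is a cycle, and that the worst-case factor is at least $c_p(\log k)^{1/p-1/2}$. The optimal factor is therefore polylogarithmic in $k$ and independent of $|V|$.
- We show that no linear routing achieves a bound independent of $|V|$, even for $k=4$.

Section 2 fixes the setting. Section 3 presents the closed form, and Section 4 gives the lower bounds. All proofs are in Appendix A.

## 2 PRELIMINARIES

Let $\mathbb G=(V,E)$ be a finite connected graph with positive edge lengths $w_e$. We regard it as the union of its edges, with length measure $\lambda$. Unless stated otherwise, $1<p<2$ and $q=p/(p-1)$. Constants in $\lesssim$ and $\approx$ depend only on $p$.

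**Definition 2.1 (Sobolev transport).** Let $W^{1,q}(\mathbb G)$ consist of the continuous functions that are absolutely continuous on each edge and satisfy $\|f\|:=\|f'\|_{L^q(\lambda)}<\infty$. For a signed measure $b$ of total mass zero, put $b(f)=\int f\,\mathrm db$ and $\|b\|_*=\sup\{b(f):\|f\|\le1\}$. For $\mu,\nu\in\mathcal P(\mathbb G)$, set $\mathcal S_p(\mu,\nu)=\|\mu-\nu\|_*$.

On trees this is the definition of Le et al. (2022). Their Assumption 2.1 excludes cycles, because a point of a cycle farthest from the root is reached by shortest paths from both sides. If uniqueness is required only at the nodes, their discrete formula computes $\mathcal S_p$ for the shortest-path tree. This can be far from $\mathcal S_p$ for $\mathbb G$. On an odd cycle with $n$ unit edges, the formula puts the ends of the omitted edge at distance $(n-1)^{1/p}$, whereas $\mathcal S_p\le1$.

A symmetric kernel $\mathsf N$ is *negative definite* if $\sum c_ic_j\mathsf N(x_i,x_j)\le0$ whenever $\sum c_i=0$. In that case $e^{-t\mathsf N}$ is positive definite for all $t>0$. If also $\mathsf N\ge0$, then $\mathsf N^\alpha$ is negative definite for $0<\alpha\le1$ (Berg et al., 1984).

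**Definition 2.2 (The parameter $k$).** Let $k(\mathbb G)$ be the least integer $k\ge3$ such that every 3-connected minor of $\mathbb G$ has at most $k$ nodes.

Trees, outerplanar graphs and series-parallel graphs have $k=3$. Gluing graphs along a node or an edge does not increase the largest value of $k$.

**Blocks.** A block is a bridge or a maximal 2-connected subgraph. Modulo constants, $W^{1,q}(\mathbb G)$ is the $\ell_q$-sum of the Sobolev spaces of the blocks. Hence

$$\|b\|_*^p=\sum_{\mathbb B}\|b_{\mathbb B}\|_*^p,\tag{2.1}$$

where $b_{\mathbb B}$ is the image of $b$ under the nearest-point map onto the block $\mathbb B$.

**Networks.** A *network* $Q$ is a connected graph with two distinct terminals $s_Q,t_Q$. Every block is the root $Q_0$ of a tree of networks whose leaves are its edges. Each non-leaf $Q$ has a connected *skeleton* $H_Q$, which contains $s_Q,t_Q$ and has at most $k(\mathbb G)$ nodes and between $2$ and $k(\mathbb G)^2$ edges. One obtains $Q$ by replacing each edge of $H_Q$ by a child network, attached at its terminals.

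This is the decomposition into triangles, triple bonds and 3-connected graphs (Hopcroft and Tarjan, 1973), rooted at an edge. It involves fewer than $2|E|$ networks. We write $\delta_Qf=f(t_Q)-f(s_Q)$.

## 3 A CLOSED FORM ON GRAPHS WITH CYCLES

Fix a block that is not a bridge. Let $u_Q$ minimize $\int_Q|f'|^q\,\mathrm d\lambda$ subject to $f(s_Q)=0$ and $f(t_Q)=1$, and let $C_Q$ be the minimum. Order the terminals, starting from the root, so that $\delta_Ru_Q\ge0$ for every child $R$ of $Q$. By minimality, $u_Q=u_Q(s_R)+(\delta_Ru_Q)u_R$ on $R$. Thus

$$\pi_R=C_R(\delta_Ru_Q)^q/C_Q$$

is a probability distribution on the children of $Q$.

Call $Q_0$, and every $R$ with $\pi_R=0$, a *head*. From a head, descend at random to an edge, choosing children according to $\pi$. Each network $Q$ is visited with positive probability from exactly one head. Denote this probability by $m(Q)$. Write $Q\succ e$ if $Q$ is a non-leaf network on the descent ending at $e$, so that $\sum_{e:Q\succ e}m(e)=m(Q)$.

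Let $Y_Q$ be the space of functions on the nodes of $H_Q$ that vanish at $s_Q$ and $t_Q$. Extend $g\in Y_Q$ to each child $R$ as $g(s_R)+(\delta_Rg)u_R$, and by zero outside $Q$. With $y_R=C_R^{1/q}\delta_Rg$, this space carries two norms:

$$\|g\|^q=\sum_R|y_R|^q,\qquad |g|_Q^2:=\sum_R\Big(\pi_R^{1-2/q}+\frac1{2|E|}\Big)y_R^2.\tag{3.1}$$

Hölder's inequality gives $|g|_Q\le2\|g\|$. The following result represents both norms by one family of cuts.

**Proposition 3.1 (Simultaneous frame).** *Let $k\ge3$, and let $H$ be a connected multigraph with at most $k$ nodes and at most $k^2$ edges. Let $\|f\|$ and $|f|$ be weighted $\ell_q$ and $\ell_2$ norms of the edge differences $\nabla f$, with positive weights and $|f|\le2\|f\|$ for all $f$.*

*There are at most $3k^4$ multiples of indicator functions $\psi_a$, linear functionals $\chi_a$, and numbers $\theta_a\in(0,1]$ such that $f=\sum_a\chi_a(f)\psi_a$ modulo constants and, with $|t|_\theta^2=\sum_a\theta_a^{1-2/q}t_a^2$,*

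$$\Big\|\sum_at_a\psi_a\Big\|\le\|t\|_q,\qquad \Big|\sum_at_a\psi_a\Big|\le|t|_\theta,$$

$$\|\chi(f)\|_q\le L\|f\|,\qquad|\chi(f)|_\theta\le L|f|.$$

*Here $L=C\log^4k$ with an absolute constant $C$.*

Apply this to the norms (3.1) on each skeleton, with its terminals identified and loops deleted. Subtract constants so that $\psi_a\in Y_Q$. Write $Q(a)=Q$ and $\omega_a=\theta_am(Q(a))$.

**Definition 3.2 (Closed form).** Let $b=(\mu-\nu)_{\mathbb B}$. If $\mathbb B$ is a bridge, let $I_{\mathbb B}=\|b\|_*^p$, which is given by (1.1). Otherwise let

$$\begin{aligned}I_{\mathbb B}={}&C_{Q_0}^{1-p}|b(u_{Q_0})|^p+\sum_e\int_e|F_e-\bar F_e|^p\,\mathrm d\lambda\\&+\sum_em(e)\,\mathbb E\Big(\sum_{a:\,Q(a)\succ e}\eta_a\,\omega_a^{-2/p}\,b(\psi_a)^2\Big)^{p/2}.\end{aligned}\tag{3.2}$$

Here $e$ ranges over the edges of $\mathbb B$, $F_e(x)=b((s_e,x])$, and $\bar F_e$ is the mean of $F_e$ on $e$. The $\eta_a$ are independent Bernoulli variables with means $\theta_a$. Set $\widehat{\mathcal S}_p(\mu,\nu)=(\sum_{\mathbb B}I_{\mathbb B})^{1/p}$.

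**Theorem 3.3 (Closed form and negative definiteness).** *Let $1<p<2$, let $\mathbb G$ be any graph, and put $k=k(\mathbb G)$. Then $\widehat{\mathcal S}_p$ is a metric on $\mathcal P(\mathbb G)$, both $\widehat{\mathcal S}_p$ and $\widehat{\mathcal S}_p^p$ are negative definite, and*

$$c_p\,\widehat{\mathcal S}_p\le\mathcal S_p\le C_p(\log k)^4\,\widehat{\mathcal S}_p.$$

*The positive constants $c_p,C_p$ depend only on $p$. If $\mathbb G$ is a tree, then $\widehat{\mathcal S}_p=\mathcal S_p$.*

In particular, $\exp(-t\widehat{\mathcal S}_p)$ and $\exp(-t\widehat{\mathcal S}_p^p)$ are positive definite kernels for every $t>0$.

**Sketch of Proof of Theorem 3.3.** Along the random descent, the normalized differences $\delta_Qf$ form a martingale. The Burkholder–Rosenthal inequality expresses $\|f\|$ through the two norms (3.1), with no loss from the depth of the decomposition. Proposition 3.1 replaces these by sequence norms, and (3.2) is equivalent to the dual of the resulting norm.

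**Remark 3.4 (Computation).** The expectation in (3.2) requires no sampling. Put $\Phi_e=1$ on edges and

$$\Phi_Q(\tau)=\Big(\sum_R\pi_R\Phi_R(\tau)\Big)\prod_{a:\,Q(a)=Q}\Big(1-\theta_a+\theta_a\exp\big(-\tau\omega_a^{-2/p}b(\psi_a)^2\big)\Big).$$

By independence and the Laplace representation of $x^{p/2}$, the last term of (3.2) equals

$$\frac{p}{2\Gamma(1-p/2)}\int_0^\infty\sum_{Q\text{ head}}(1-\Phi_Q(\tau))\,\frac{\mathrm d\tau}{\tau^{1+p/2}}.$$

**Complexity.** The weights and frames depend only on $\mathbb G$ and $p$. We claim no running time for this preprocessing. For measures on $V$, the second term of (3.2) vanishes. One upward sweep gives all the numbers $b(\psi_a)$: each network $R$ passes its interior mass to its terminals in the proportions $1-u_R$ and $u_R$. The sweep and each evaluation of the integrand take $O(k^5|E|)$ operations.

## 4 LIMITS OF NEGATIVE DEFINITE APPROXIMATION

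### 4.1 Exactness Requires a Tree

**Proposition 4.1 (Cycles).** *Let $1<p<2$. If $\mathbb G$ contains a cycle, then no positive power of $\mathcal S_p$ is negative definite on $\mathcal P(\mathbb G)$.*

### 4.2 The Factor Must Grow with $k$

Let $D_p(\mathbb G)$ be the infimum of all $D$ for which some negative definite kernel $\mathsf N$ on $\mathcal P(V)$ satisfies $\mathcal S_p\le\mathsf N\le D\mathcal S_p$. The kernel need not come from a norm or have a closed form.

**Theorem 4.2 (Lower bound).** *For $1<p<2$ and $k\ge3$,*

$$c_p(\log k)^{1/p-1/2}\le\sup_{k(\mathbb G)\le k}D_p(\mathbb G)\le C_p(\log k)^4.$$

*The lower bound holds even among planar graphs of treewidth at most three.*

Thus neither planarity nor bounded treewidth can replace the bound on $k$.

The range of exponents is also the largest possible, apart from the exact case $p=2$. By Lemma A.3, a bound on $D_p$ gives a bound on the $L^1$-distortion. No uniform bound exists for $p=1$ on diamond graphs, which have $k=3$ (Gartland and Ostrovskii, 2026). None exists for $p>2$ on trees, since there the normed space is $\ell_p^{|E|}$, while $L^1$ has cotype 2.

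### 4.3 Linear Routings Do Not Suffice

A *linear routing* is a linear map $b\mapsto J^b\in\mathbb R^E$, defined for zero-mass measures on $V$, with $\langle J^b,\nabla f\rangle=b(f)$ for all $f$. Its *ratio* is the least $D$ such that $(\sum_ew_e|J_e^b|^p)^{1/p}\le D\|b\|_*$. Formula (1.1) is the cost of such a routing.

**Proposition 4.3 (Routing lower bound).** *There are arbitrarily large graphs with $k(\mathbb G)\le4$ on which every linear routing has ratio at least $c_p(\log|V|)^{(1/p-1/2)/2}$.*

On the same graphs, Theorem 3.3 gives a constant factor.

## 5 CONCLUSION

For $1<p<2$, the closed form and negative definiteness of Sobolev transport extend to graphs with cycles, at a cost polylogarithmic in the size of the largest 3-connected minor. We have not determined the exponent of $\log k$, which lies between $1/p-1/2$ and $4$. When $\log^4k$ is much larger than $\log|V|$, the known routing bound remains the better one.

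## A PROOFS

We use the following classical results.

**(T1)** (Burkholder, 1973.) For $q\ge2$, a real martingale with constant initial value $M_0$ and differences $d_i$ satisfies

$$\mathbb E|M_n|^q\approx|M_0|^q+\sum_i\mathbb E|d_i|^q+\mathbb E\Big(\sum_i\mathbb E_{i-1}d_i^2\Big)^{q/2}.$$

**(T2)** (Rosenthal, 1970.) For $q\ge2$, independent $X_i\ge0$ satisfy $\mathbb E(\sum X_i)^{q/2}\lesssim\sum\mathbb EX_i^{q/2}+(\sum\mathbb EX_i)^{q/2}$.

**(T3)** (Stein, 1970.) If $\mathbb E_a$ are conditional expectations from one filtration, then $\|(\sum_a|\mathbb E_ah_a|^2)^{1/2}\|_q\lesssim\|(\sum_ah_a^2)^{1/2}\|_q$.

**(T4)** (Lévy; see Samorodnitsky and Taqqu, 1994.) Let $\phi$ be continuous, even and homogeneous of degree $\alpha\in(0,2)$ on a finite-dimensional space $Z$. If $\phi(x-y)$ is negative definite, then $\phi(x)=\int|\xi(x)|^\alpha\sigma(\mathrm d\xi)$ for a finite measure $\sigma$ on the unit sphere of $Z^*$.

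**(T5)** (Lamperti, 1958.) In $L^p$ with $p\ne2$, the equality $\|x+y\|^p+\|x-y\|^p=2\|x\|^p+2\|y\|^p$ forces $xy=0$ almost everywhere.

### A.1 Proofs and Results for Section 3

**For Proposition 3.1.** We may assume that $H$ has at least two nodes. Let $\ell^1,\ell^2$ be positive length functions on its edges. Replace each edge by two copies, one of color 1 and length $\ell^1$, and one of color 2 and length $\ell^2$.

Assume for now that all lengths exceed 2, and choose an integer $T$ with $2^T>k\max_{e,c}\ell^c(e)$. Call two nodes *$(i,j)$-close* if they are joined by a path with color-1 length at most $2^{i+1}$ and color-2 length at most $2^{j+1}$.

The first lemma is a two-parameter version of the ball carving of Bartal (1996).

**Lemma A.1 (Two-parameter hierarchy).** *There are random partitions $\mathcal P_{ij}$ of the nodes, $0\le i,j\le T$, with the following properties.*

1. *$\mathcal P_{ij}$ has a single cell if $i=T$ or $j=T$. Otherwise it refines both $\mathcal P_{i+1,j}$ and $\mathcal P_{i,j+1}$.*
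2. *Nodes in the same cell of $\mathcal P_{ij}$ are $(i,j)$-close.*
3. *For every edge $e$,*
$$\sum_i2^i\Pr[\mathcal P_{i0}\text{ cuts }e]\le C(\log k)^3\ell^1(e),$$
$$\sum_j2^j\Pr[\mathcal P_{0j}\text{ cuts }e]\le C(\log k)^3\ell^2(e).$$

*Proof.* Give the two colors the lengths $2^{-i}\ell^1$ and $2^{-j}\ell^2$, and replace every length below $1/k$ by zero. Let $d_{ij}$ be the resulting path pseudometric. A simple path has fewer than $k$ edges, so $d_{ij}(x,y)\le1$ implies that $x,y$ are $(i,j)$-close. Also, $d_{ij}=0$ if $i=T$ or $j=T$.

Construct the partitions with $i,j<T$ in decreasing order of $i+j$. Start from the common refinement of $\mathcal P_{i+1,j}$ and $\mathcal P_{i,j+1}$. While some cell $W$ has $d_{ij}$-diameter greater than 1, split it as follows.

- Choose $z\in W$ whose closed ball of radius $1/2$ contains at most half of $W$. One of any two points at distance greater than 1 will do.
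- Draw $r\in[0,1/2]$ with density $\beta e^{-\beta r}/(1-1/k)$, where $\beta=2\ln k$.
- Split off $\{x\in W:d_{ij}(z,x)\le r\}$.

The process terminates, and properties 1 and 2 hold.

Let $e=uv$, and consider a split of a cell containing both ends. Call it a *hit* if the removed ball contains $u$ or $v$. Put $a=\min(d_{ij}(z,u),d_{ij}(z,v))$. If $a>1/2$, the edge is not cut. Otherwise $\Pr[\text{hit}]=(e^{-\beta a}-1/k)/(1-1/k)$. Since the density is decreasing, conditionally on the past we have

$$\Pr[\text{the split cuts }e]\le\beta\,d_{ij}(u,v)\Big(\Pr[\text{hit}]+\frac1{k-1}\Big).$$

Fix $i$ and let $j$ decrease. The successive cells containing both $u$ and $v$ are nested, so they undergo at most $k-1$ splits in total. Each hit either separates $u$ from $v$ for all remaining $j$ or at least halves their cell. Hence there are at most $1+\log_2k$ hits.

Let $P_i$ be the probability that $e$ is cut by a split at some step with first index $i$. Summing the conditional bounds gives

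$$P_i\le\beta(2+\log_2k)\,2^{-i}\ell^1(e).$$

Moreover, $P_i=0$ when $2^i>k\ell^1(e)$, because then $d_{ij}(u,v)=0$.

If $\mathcal P_{i0}$ cuts $e$, then $e$ was cut by a split at a step with first index at least $i$. The first sum in property 3 is therefore at most $\sum_i2^{i+1}P_i$. The terms with $2^i\le\ell^1(e)$ contribute at most $4\ell^1(e)$. There are at most $1+\log_2k$ other nonzero terms, and each is $O(\log^2k)\ell^1(e)$. The second bound is symmetric. ∎

Call a finite family $(S_a,\alpha_a^1,\alpha_a^2)$, consisting of node sets and edge vectors, *admissible* if for every $f$

$$\langle\alpha_a^1,\nabla f\rangle=\langle\alpha_a^2,\nabla f\rangle=:\chi_a(f),\qquad f=\sum_a\chi_a(f)\mathbf 1_{S_a}\ \text{ modulo constants}.$$

Associate with it the nonnegative matrices

$$A^c_{ee'}=\sum_a|\nabla\mathbf 1_{S_a}(e)|\,|\alpha_a^c(e')|,\qquad c=1,2.$$

The pairs $(A^1,A^2)$ form a convex set, since we may unite families after multiplying their edge vectors by convex weights.

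**Lemma A.2 (Two length functions).** *For all positive $\ell^1,\ell^2$, some admissible family satisfies $A^c\ell^c\le L_0\ell^c$ entrywise for $c=1,2$, where $L_0=C\log^4k$.*

*Proof.* By scaling, assume that all lengths exceed 2, and take the partitions of Lemma A.1. As in Fakcharoenphol et al. (2004), we choose centers using a uniformly random order on the nodes, here independent of the partitions. Let $z_v(i,j)$ be the first node in the cell of $\mathcal P_{ij}$ containing $v$, and let $o$ be the first node overall. Then $z_v(0,0)=v$, and $z_v(i,j)=o$ if $i=T$ or $j=T$.

For nodes $x,y$, fix a path $\gamma_i^1(x,y)$ of least color-2 length among those with color-1 length at most $2^{i+2}$. Define $\gamma_j^2(x,y)$ with the colors exchanged. Use the empty path when $x=y$. For a node $v$, attach paths to the edges of the grid $\{0,\dots,T\}^2$ as follows:

- to $(i,j)\to(i+1,j)$, attach $\gamma_i^1(z_v(i,j),z_v(i+1,j))$;
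- to $(i,j)\to(i,j+1)$, attach $\gamma_j^2(z_v(i,j),z_v(i,j+1))$.

By property 2, the first path has color-2 length at most $2^{j+1}$, and the second has color-1 length at most $2^{i+1}$.

Going counterclockwise around the unit square with lower left corner $(i,j)$ gives a closed walk. By property 1, it depends on $v$ only through the cell $S\in\mathcal P_{ij}$ containing $v$. Let $\Gamma^c$ record its signed traversals of edges of color $c$. For $a=(i,j,S)$, set

$$S_a=S,\qquad\alpha_a^1=-\Gamma^1,\qquad\alpha_a^2=\Gamma^2.$$

The walk is closed, so these two vectors define the same functional $\chi_a$.

Fix $v$ and sum over all squares. Interior grid edges cancel, and the top and right sides carry empty paths. The left side uses only color 2. The bottom side is a walk from $v$ to $o$ that uses only color 1. Hence $\sum_{a:v\in S_a}\chi_a(f)=f(v)-f(o)$, and the family is admissible.

We have $\langle|\alpha_a^1|,\ell^1\rangle\le16\cdot2^i$. If $z_v(i,j)=z_v(i,j+1)$ and $z_v(i+1,j)=z_v(i+1,j+1)$, then the vertical paths are empty and the horizontal paths cancel, so $\alpha_a^1=0$.

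Along an increasing chain of node sets, the first element changes at most $1+\ln k$ times in expectation, by the usual count of records. So, given the partitions, for each $v$ and $i$ the expected number of $j$ with $\alpha_a^1\ne0$ is at most $2(1+\ln k)$. Finally, if $S_a$ separates the ends of $e$, then it is the cell of one of these ends, and $\mathcal P_{i0}$ cuts $e$. Therefore

$$\mathbb E(A^1\ell^1)_e\le64(1+\ln k)\sum_i2^i\Pr[\mathcal P_{i0}\text{ cuts }e]\le L_0\ell^1(e).$$

The argument for color 2 is symmetric. The random family takes finitely many values, so convexity completes the proof. ∎

*Proof of Proposition 3.1.* We first pass from lengths to operator norms by a minimax argument, in the spirit of Englert and Räcke (2009). Put $r_1=q$ and $r_2=2$. Let $W_c$ be the positive diagonal matrices for which the two given norms are $\|W_c\nabla f\|_{r_c}$, and put $\tilde A^c=W_cA^cW_c^{-1}$. Then

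$$\sum_{c=1}^2\|\tilde A^c\|_{r_c\to r_c}=\max\sum_{c=1}^2\sum_{e,e'}(v_e^c)^{1-1/r_c}\,\tilde A^c_{ee'}\,(u^c_{e'})^{1/r_c},$$

where the maximum is over probability vectors $u^c,v^c$. The expression is linear in $(A^1,A^2)$ and jointly concave in these vectors.

Given the vectors, choose $\ell^c>0$ with $W_c\ell^c\ge(u^c)^{1/r_c}$ and $\|W_c\ell^c\|_{r_c}\le2$. Lemma A.2 provides a family for which the expression is at most $4L_0$. By Sion's minimax theorem, a single admissible family has both operator norms below $5L_0$.

Carathéodory's theorem for cones reduces the family to at most $3k^4$ members, while preserving $A^1$, $A^2$ and $\sum_a\nabla\mathbf 1_{S_a}\otimes\chi_a$. Discard the members with $\chi_a=0$ or $\nabla\mathbf 1_{S_a}=0$.

Fix $c$ and omit it from the notation. Factor $\tilde A=BU$, where $B_{ea}=W_e|\nabla\mathbf 1_{S_a}(e)|$ and $U_{ae}=|\alpha_a(e)|/W_e$. Choose a strictly positive matrix $A'\ge\tilde A$ of norm at most $5L_0$. A nonnegative vector $x\neq0$ at which $A'$ attains its norm satisfies $A'^{\top}(A'x)^{r-1}=\|A'\|^rx^{r-1}$, with powers taken entrywise. Thus $x>0$ and

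$$\tilde A^\top(\tilde Ax)^{r-1}\le(5L_0)^rx^{r-1}.$$

Define the positive vectors $\xi=Ux$, $\zeta=B^\top(\tilde Ax)^{r-1}$ and $\rho=\zeta\xi^{1-r}$. Hölder's inequality gives

$$(B|t|)^r\le(B\xi)^{r-1}B(|t|^r\xi^{1-r}),\qquad(U|h|)^r\le\xi^{r-1}U(|h|^rx^{1-r}).$$

Sum the first inequality over edges. Sum the second with weights $\rho$, taking $h=W\nabla f$. We obtain

$$\Big\|W\nabla\sum_at_a\mathbf 1_{S_a}\Big\|_r^r\le\sum_a\rho_a|t_a|^r,\qquad\sum_a\rho_a|\chi_a(f)|^r\le(5L_0)^r\|W\nabla f\|_r^r.$$

Denote these weights by $\rho_a$ for $c=1$ and by $\sigma_a$ for $c=2$. Replace $\rho_a$ by $\max(\rho_a,\sigma_a^{q/2})$. The first inequality remains valid. The second holds with $15L_0$ in place of $5L_0$, because

$$\Big(\sum_a\sigma_a^{q/2}|\chi_a(f)|^q\Big)^{1/q}\le\Big(\sum_a\sigma_a\chi_a(f)^2\Big)^{1/2}\le5L_0|f|\le10L_0\|f\|.$$

Finally, set $\psi_a=\rho_a^{-1/q}\mathbf 1_{S_a}$, multiply $\chi_a$ by $\rho_a^{1/q}$, and define $\theta_a$ by $\theta_a^{1-2/q}=\sigma_a\rho_a^{-2/q}\le1$. ∎

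**For Theorem 3.3.**

*Proof.* The quantity $\widehat{\mathcal S}_p^p$ is a sum and integral of $p$-th powers of Euclidean seminorms of $\mu-\nu$. Hence $\widehat{\mathcal S}_p$ is a seminorm of $\mu-\nu$, and both $\widehat{\mathcal S}_p^p$ and $\widehat{\mathcal S}_p$ are negative definite. The two-sided bound will show that it is a metric. By (2.1), equality holds on trees, and it suffices to prove the bound on one block that is not a bridge.

*Step 1: interiors of edges.* Write $f=\bar f+\sum_ef_e$, where $\bar f$ is affine on edges and $f_e$ vanishes outside the interior of $e$. Since $\bar f'$ is the edgewise mean of $f'$, we have $\|f\|^q\approx\|\bar f\|^q+\sum_e\|f_e\|^q$.

Moreover, $b(f_e)=-\int_ef_e'F_e\,\mathrm d\lambda$. The norm of this functional is $\inf_c\|F_e-c\|_p\approx\|F_e-\bar F_e\|_p$. This accounts for the second term of (3.2). From now on, critics are affine on edges and vanish at $s_{Q_0}$, and $\|b\|_*$ refers to these critics.

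*Step 2: the martingale.* Define $g_Q\in Y_Q$ by $g_Q=f-f(s_Q)-(\delta_Qf)u_Q$ on the nodes of $H_Q$, and put $x_Q=C_Q^{1/q}\delta_Qf$. Induction over the networks gives

$$f=x_{Q_0}C_{Q_0}^{-1/q}u_{Q_0}+\sum_Qg_Q.$$

Every node other than $s_{Q_0},t_{Q_0}$ is a nonterminal node of exactly one skeleton. By counting dimensions, $f\mapsto(x_{Q_0},(g_Q))$ is a linear bijection.

For a child $R$ of $Q$, let $y_R=C_R^{1/q}\delta_Rg_Q$. Then

$$x_R=\pi_R^{1/q}x_Q+y_R,\qquad\sum_R\pi_R^{1/p}y_R=0.$$

The second identity is the first-order condition for the minimality of $u_Q$ in the direction $g_Q$.

Put $M_Q=m(Q)^{-1/q}x_Q$. If $\pi_R=0$, then $M_R=y_R$. If $\pi_R>0$, then $M_R-M_Q=m(R)^{-1/q}y_R$. It follows that

$$\sum_R\pi_R(M_R-M_Q)=0,\qquad\sum_R\pi_R(M_R-M_Q)^2=m(Q)^{-2/q}\sum_R\pi_R^{1-2/q}y_R^2.$$

Thus $M$ is a martingale along the descent from each head, stopped on reaching an edge. Also $\|f\|^q=\sum_em(e)|M_e|^q$.

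Apply (T1) and sum over the heads. Each $R\ne Q_0$ contributes $|y_R|^q$ exactly once, either as an increment or as an initial value. Hence

$$\|f\|^q\approx|x_{Q_0}|^q+\sum_Q\|g_Q\|^q+\sum_em(e)\Big(\sum_{Q\succ e}m(Q)^{-2/q}|g_Q|_Q^2\Big)^{q/2}.\tag{A.1}$$

Here (T1) first gives (A.1) without the term $1/(2|E|)$ of (3.1). There are fewer than $2|E|$ networks, so by Hölder's inequality that term alone contributes at most $\sum_Q\|g_Q\|^q$. Including it changes only the constants.

*Step 3: the frames.* Define a norm on coefficient sequences by

$$\|t\|_Y^q=\sum_a|t_a|^q+\sum_em(e)\Big(\sum_{Q(a)\succ e}m(Q(a))^{-2/q}\theta_a^{1-2/q}t_a^2\Big)^{q/2}.$$

By (A.1) and Proposition 3.1, the function $f=xC_{Q_0}^{-1/q}u_{Q_0}+\sum_at_a\psi_a$ satisfies $\|f\|^q\lesssim|x|^q+\|t\|_Y^q$. Conversely, every $f$ has such a representation, with $t_a=\chi_a(g_{Q(a)})$, for which $|x|^q+\|t\|_Y^q\lesssim L^q\|f\|^q$. Writing $\beta_a=b(\psi_a)$, we get

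$$L^{-p}\|b\|_*^p\lesssim C_{Q_0}^{1-p}|b(u_{Q_0})|^p+\|\beta\|_{Y^*}^p\lesssim\|b\|_*^p.\tag{A.2}$$

*Step 4: the dual norm.* Give the pairs $(e,\eta)$ the product of $m$ and the law of $\eta=(\eta_a)$. The set $\Omega_a=\{Q(a)\succ e,\ \eta_a=1\}$ has measure $\omega_a$. For $r\in\{p,q\}$, put

$$N_r(t)=\big\|(\omega_a^{-1/r}t_a\mathbf 1_{\Omega_a})_a\big\|_{L^r(\ell_2)}.$$

The last term of (3.2) is $N_p(\beta)^p$. By (A.2), it remains to show that $N_p(\beta)\approx\|\beta\|_{Y^*}$.

Applying (T2) for each fixed $e$ gives $N_q(t)\lesssim\|t\|_Y$. Hölder's inequality gives $\sum_at_a\beta_a\le N_q(t)N_p(\beta)$. Hence $\|\beta\|_{Y^*}\lesssim N_p(\beta)$.

For the converse, take a unit vector $h\in L^q(\ell_2)$ that norms $(\omega_a^{-1/p}\beta_a\mathbf 1_{\Omega_a})_a$. Set $t_a=\omega_a^{-1/p}\int_{\Omega_a}h_a$, so that $\sum_at_a\beta_a=N_p(\beta)$. Hölder's inequality gives $|t_a|\le\|h_a\|_q$. Since $q\ge2$, it follows that $\sum_a|t_a|^q\le1$.

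Put $\bar h_a(e)=(\mathbb E_\eta h_a(e,\eta)^2)^{1/2}$. By the Cauchy–Schwarz inequality in $\eta$, with $Q=Q(a)$,

$$m(Q)^{-1/q}\theta_a^{1/2-1/q}|t_a|\le\frac1{m(Q)}\sum_{e:Q\succ e}m(e)\bar h_a(e).$$

The right side is the conditional expectation of $\bar h_a$ given that the descent visits $Q$. Apply (T3) for each head, and then Jensen's inequality. The second term of $\|t\|_Y^q$ is at most a constant times

$$\sum_em(e)\Big(\sum_a\bar h_a(e)^2\Big)^{q/2}\le\|h\|_{L^q(\ell_2)}^q=1.$$

Thus $\|t\|_Y\lesssim1$, and $N_p(\beta)\lesssim\|\beta\|_{Y^*}$. ∎

### A.2 Proofs and Results for Section 4

**For Proposition 4.1.**

*Proof.* Let $e$ lie on a cycle. For a step function $h$ on $e$, the functional $f\mapsto\int_ehf'\,\mathrm d\lambda$ is a finitely supported measure of mass zero. By the Hahn–Banach theorem, its norm is $[h]=\min_z\|h-z\|_{L^p(\mathbb G)}$, where $z$ ranges over the finite-dimensional space of circulations. Circulations are constant on edges, and some circulation is nonzero on $e$. By convexity and differentiation at $z=0$,

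$$[h]=\|h\|_p\iff\int_e|h|^{p-1}\operatorname{sign}(h)\,\mathrm d\lambda=0.\tag{A.3}$$

Suppose that $\mathcal S_p^\alpha$ is negative definite. Any finite set of zero-mass measures can be scaled and translated into $\mathcal P(\mathbb G)$, so $[h-h']^\alpha$ is negative definite.

Take step functions $h_i$ supported in the first half of $e$, and numbers $c_i$ with $\sum c_i=0$. For $t>0$, take disjointly supported step functions $y_1,\dots,y_n$ in the second half, with $\|y_l\|_p^p=t/2$. As their supports shrink, the minimizing circulations stay uniformly bounded. Therefore

$$[h_i-h_j+y_l-y_{l'}]^p\to[h_i-h_j]^p+t\qquad(l\ne l').$$

Put $\phi(t)=\sum_{i,j}c_ic_j([h_i-h_j]^p+t)^{\alpha/p}$. Testing negative definiteness on the points $h_i+y_l$, with coefficients $c_i$, gives $\phi(0)+(n-1)\phi(t)\le0$. Since $n$ is arbitrary, $\phi(t)\le0$. As $t\to\infty$,

$$t^{1-\alpha/p}\phi(t)\to\frac\alpha p\sum_{i,j}c_ic_j[h_i-h_j]^p.$$

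So $[h-h']^p$ is negative definite on step functions supported in the first half.

Let $a_1,\dots,a_4$ be the $L^p$-normalized indicators of four disjoint intervals of equal length in that half. By (T4), their span with the norm $[\cdot]$ embeds linearly and isometrically in an $L^p$ space. Denote the images by $\xi_i$.

By (A.3), $\|\xi_i-\xi_j\|^p=2$ for $i\ne j$, and $\|(\xi_1-\xi_2)\pm(\xi_3-\xi_4)\|^p=4$. By (T5), $(\xi_1-\xi_2)(\xi_3-\xi_4)=0$. The same holds for the other two pairings. Hence at least three of the $\xi_i$ agree at almost every point.

We can therefore write $\xi_i=\zeta+\zeta_i$ with disjointly supported $\zeta_i$, and necessarily $\|\zeta_i\|=1$. For $h=2a_1-a_2-a_3$, this gives $[h]^p=2^p+2=\|h\|_p^p$. That contradicts (A.3), since $2^{p-1}\ne2$. ∎

**For Theorem 4.2.** The next two lemmas are quantitative forms of results of Aharoni et al. (1985) and Kalton (1985), respectively.

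**Lemma A.3 (Linearization).** *Let $Z$ be a finite-dimensional normed space. Suppose that a negative definite kernel on a convex body in $Z$ satisfies $\|x-y\|\le\mathsf N(x,y)\le D\|x-y\|$. Then some finite measure $\sigma$ on the unit sphere of $Z^*$ satisfies $\|x\|\le\int|\xi(x)|\,\sigma(\mathrm d\xi)\le D\|x\|$ for all $x$.*

*Proof.* The negative definite kernels on all of $Z$ with these bounds form a convex set that is compact under pointwise convergence. It is nonempty: take an ultralimit of $t^{-1}\mathsf N(x_0+tx,x_0+ty)$ as $t\to0$, where $x_0$ is an interior point.

Apply the Markov–Kakutani theorem first to translations, and then to normalized dilations acting on the translation-invariant kernels. This gives a kernel $\phi(x-y)$ with $\phi$ even and homogeneous of degree one. The positive definite function $e^{-\phi}$ is continuous at zero, hence everywhere. Now apply (T4). ∎

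**Lemma A.4 (Transfer of inequalities).** *Let $Z$ be finite-dimensional, and suppose that the conclusion of Lemma A.3 holds for $\ell_p^d(Z)$ for every $d$, with the same $D$. If finite families in $Z$ satisfy $\sum_r|\xi(x_r)|^p\le\sum_r|\xi(y_r)|^p$ for all $\xi\in Z^*$, then $\sum_r\|x_r\|^p\le D^p\sum_r\|y_r\|^p$.*

*Proof.* Let $\gamma_{lr}$ be independent standard symmetric $p$-stable variables. Put $\mathbf x=(\sum_r\gamma_{lr}x_r)_{l\le d}$, and define $\mathbf y$ likewise. For every functional $\xi=(\xi_l)$,

$$\mathbb E|\xi(\mathbf x)|=c\Big(\sum_{l,r}|\xi_l(x_r)|^p\Big)^{1/p}\le\mathbb E|\xi(\mathbf y)|.$$

Integrating against $\sigma$ gives $\mathbb E\|\mathbf x\|\le D\,\mathbb E\|\mathbf y\|$.

The variables $X_l=\|\sum_r\gamma_{lr}x_r\|^p$ are independent and identically distributed. The standard tail asymptotic for stable vectors gives $t\Pr[X_l>t]\to A:=c'\sum_r\|x_r\|^p$, where $c'>0$ depends only on $p$. Consequently, $\sum_lX_l\mathbf 1_{X_l\le d}$ has mean $(A+o(1))d\ln d$ and variance $O(d^2)$. Also,

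$$\mathbb E\Big(\sum_lX_l\mathbf 1_{X_l>d}\Big)^{1/p}\le d\,\mathbb E\big[X_1^{1/p}\mathbf 1_{X_1>d}\big]=O(d^{1/p}).$$

Hence $\mathbb E\|\mathbf x\|/(d\ln d)^{1/p}\to A^{1/p}$. The same computation applies to $\mathbf y$, and the claim follows. ∎

**The graphs.** Fix a finite set $X\subset[0,1]$ containing 0 and 1, a probability $\varpi$ of full support on $X$, an integer $n\geq1$, and $\kappa>0$. Start with one edge, called the spoke of depth 0.

For $i=1,\dots,n$, replace each spoke $Q=(s_Q,t_Q)$ of depth $i-1$ as follows. Add a path through new nodes $z_{Q,x}$, $x\in X$, in increasing order of $x$. Then add the edges $(s_Q,z_{Q,x})$ and $(z_{Q,x},t_Q)$, which are the spokes of depth $i$.

The resulting graph $\mathbb G$ is a subgraph of a graph obtained by gluing copies of the join of an edge and a path along edges. So $\mathbb G$ is planar, has treewidth at most three, and satisfies $k(\mathbb G)\le|X|+2$.

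For a function $f$ on the nodes and a spoke $Q$ of depth $i-1$, put

$$g_Q(x)=2^i\Big(f(z_{Q,x})-\frac{f(s_Q)+f(t_Q)}2\Big),$$

and interpolate affinely on $[0,1]$.

Starting from the initial spoke $Q_0$, choose $Q_i$ among the spokes that replace $Q_{i-1}$. To do so, draw $x_i\sim\varpi$ and a uniform sign $\sigma_i$, all independently. Take the first spoke at $z_{Q_{i-1},x_i}$ if $\sigma_i=1$, and the second otherwise. With $g_i=g_{Q_{i-1}}$ and $M_i=2^i\delta_{Q_i}f$, we have

$$M_i=M_{i-1}+\sigma_ig_i(x_i).$$

The number $M_0$ and the functions $g_Q$ on $X$ can be prescribed freely. Choose the edge lengths so that, for $f$ affine on edges,

$$\|f\|^q=\mathbb E|M_n|^q+\kappa^q\sum_{i=1}^n\mathbb E\int_0^1|g_i'|^q.\tag{A.4}$$

This is possible because the right side is a combination of all the $|\nabla f(e)|^q$ with positive coefficients, and $\|f\|^q=\sum_ew_e^{1-q}|\nabla f(e)|^q$. Critics that are affine on edges suffice for measures on $V$. By orthogonality of martingale differences,

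$$\sum_i\mathbb E\|g_i\|_{L^2(\varpi)}^2\le\mathbb EM_n^2\le\|f\|^2.\tag{A.5}$$

*Proof of Theorem 4.2.* The upper bound follows from Theorem 3.3. Since $D_p\ge1$, we may assume $k\ge5$. Put $N=\lfloor\log_2(k-3)\rfloor$, and choose an integer $K\ge N$ with $\varrho:=2K^{1-2/p}\le1/4$.

Take $X=2^{-N}\mathbb Z\cap[0,1]$, $n=K^{N+1}$ and $\kappa=1$. The *level* of $x\in X$ is the least $j\ge0$ with $2^jx\in\mathbb Z$. Let $\varpi(x)$ be proportional to $\varrho^{\operatorname{level}(x)}$. The normalizing sum lies in $[2,3]$.

For $1\le j\le N$, let $r_j$ be the Rademacher function that alternates in sign on intervals of length $2^{-j}$. Define zero-mass measures on $V$ by

$$b_{ij}(f)=\mathbb E\int_0^1g_i'r_j.$$

We claim that, for arbitrary signs $\varepsilon$ and sets $A\subset\{1,\dots,n\}$,

$$\Big\|\sum_j\varepsilon_jb_{ij}\Big\|_*^p\le N^{p/2},\tag{A.6}$$

$$\Big\|\sum_{i\in A}\varepsilon_ib_{ij}\Big\|_*^p\lesssim K^{p/2-1}|A|\qquad\text{if }|A|=K^{j+1},\tag{A.7}$$

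$$\Big\|\sum_{i\in A}\varepsilon_ib_{ij}\Big\|_*^p\gtrsim|A|\qquad\text{if }|A|=K^j.\tag{A.8}$$

Inequality (A.6) follows from (A.4), Hölder's inequality and $\|\sum_j\varepsilon_jr_j\|_p\le\sqrt N$.

For (A.7), the Cauchy–Schwarz inequality gives

$$\Big|\int_0^1g'r_j\Big|\le2\sum_{\operatorname{level}(x)\le j}|g(x)|\lesssim(2/\varrho)^{j/2}\|g\|_{L^2(\varpi)}.$$

Here $(2/\varrho)^{j/2}=K^{j(1/p-1/2)}$. By (A.5), the norm in (A.7) is therefore $\lesssim K^{j(1/p-1/2)}|A|^{1/2}$, as required.

For (A.8), let $\tau_j(x)=\int_0^xr_j$. This function is bounded by $2^{-j}$ and vanishes at points of level less than $j$. The remaining points have total mass at most $(2\varrho)^j$. Hence

$$\|\tau_j\|^2_{L^2(\varpi)}\le(\varrho/2)^j=|A|^{2/q-1}.$$

Choose $f$ with $M_0=0$, with $g_Q=\varepsilon_i\tau_j$ at depth $i-1$ for $i\in A$, and with all other $g_Q$ equal to zero. Then (T1) and (A.4) give $\|f\|^q\lesssim|A|$, while $\sum_{i\in A}\varepsilon_ib_{ij}(f)=|A|$. This proves (A.8).

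Next we prove a scalar inequality. For $0\le j\le N+1$, let $\mathcal B_j$ be the partition of $\{1,\dots,n\}$ into consecutive intervals of size $K^j$. For $v\in[0,\infty)^n$, put

$$G_j(v)=\sum_{A\in\mathcal B_j}\Big(\sum_{i\in A}v_i\Big)^{p/2}.$$

The derivative of $t^{p/2}$ is decreasing, so $G_j-G_{j+1}$ is nonnegative and nondecreasing in every coordinate. Given real numbers $\xi_{ij}$, let $v^j=(\xi_{ij}^2)_i$ and $v=\sum_jv^j$. Then

$$\sum_{j=1}^N(G_j-G_{j+1})(v^j)\le\sum_{j=1}^N(G_j-G_{j+1})(v)\le G_0(v).$$

By Khinchin's inequality, for independent uniform signs,

$$\begin{aligned}\sum_{j=1}^N\sum_{A\in\mathcal B_j}\mathbb E\Big|\sum_{i\in A}\varepsilon_i\xi_{ij}\Big|^p\lesssim{}&\sum_{i=1}^n\mathbb E\Big|\sum_j\varepsilon_j\xi_{ij}\Big|^p\\&+\sum_{j=1}^N\sum_{A\in\mathcal B_{j+1}}\mathbb E\Big|\sum_{i\in A}\varepsilon_i\xi_{ij}\Big|^p.\end{aligned}\tag{A.9}$$

Let $Z$ be the space of zero-mass measures on $V$, with norm $\|\cdot\|_*$. Let $\mathbb G_d$ consist of $d$ copies of $\mathbb G$ glued at one node. It is planar, has treewidth at most three, and satisfies $k(\mathbb G_d)\le2^N+3\le k$. By (2.1), its space of zero-mass measures on nodes is $\ell_p^d(Z)$.

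Suppose that $D_p(\mathbb G_d)<D$ for all $d$. By Lemmas A.3 and A.4, inequality (A.9) holds with $b_{ij}$ in place of $\xi_{ij}$, norms in place of absolute values, and an extra factor $D^p$. Using (A.6)–(A.8) and $K\ge N$, we obtain

$$Nn\lesssim D^p\big(nN^{p/2}+NnK^{p/2-1}\big)\le2D^pnN^{p/2}.$$

Hence $D\gtrsim N^{1/p-1/2}$. ∎

**For Proposition 4.3.**

*Proof.* We adapt the uncomplemented subspace argument of Rosenthal (1970). Use the graphs above with $X=\{0,1\}$, uniform $\varpi$, and $\kappa=n^{(1/p-1/2)/2}$. Then $k(\mathbb G)\le4$ and $\log|V|\approx n$.

Put $b_i(f)=\mathbb E[g_i(1)-g_i(0)]$. By (A.4) and (A.5),

$$\|b_i\|_*\le1/\kappa,\qquad\Big\|\sum_i\varepsilon_ib_i\Big\|_*\le2\sqrt n.$$

Let $f_i$ have $M_0=0$, $g_Q(x)=x$ at depth $i-1$, and all other $g_Q$ equal to zero. Then $b_i(f_i)=1$. Write $\nabla f_i=h_i+\tilde h_i$, with $h_i$ supported on spokes and $\tilde h_i$ on path edges. In the norm $(\sum_ew_e^{1-q}|h(e)|^q)^{1/q}$, we have $\|h_i\|\le1$ and $\|\tilde h_i\|=\kappa$. The $\tilde h_i$ have disjoint supports.

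For a linear routing of ratio $D$, it follows that

$$n=\sum_i\langle J^{b_i},h_i\rangle+\mathbb E\Big\langle J^{\sum_i\varepsilon_ib_i},\sum_i\varepsilon_i\tilde h_i\Big\rangle\le\frac{Dn}\kappa+2D\kappa\,n^{1/2+1/q}=\frac{3Dn}\kappa.$$

Therefore $D\ge\kappa/3$. ∎
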